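\documentclass[10pt,letterpaper]{article}

\usepackage{palatino}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndFor}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\epsilon}

\title{Schatten Norms via Subsampled Taylor Expansions:\\
Separating the Sampling Cost from the Input Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo algorithms for the Schatten norm $\|A\|_p$ pass over the whole matrix for every sample, so their running time is the number $m$ of nonzero entries times a power of $1/\eps$. We show that the sampling cost can be made additive when the entries are given explicitly. Fix $p$. If $A$ is symmetric positive semidefinite (SPSD) and $p$ is a positive integer, or if $A$ is any real matrix and $p$ is a positive even integer, we compute a $(1\pm\eps)$ approximation of $\|A\|_p^p$ in time $\tO(m+\eps^{-\max\{4,p\}})$. Thus nearly linear time suffices for a polynomially small relative error. For $p\le4$ the time is $\tO(m+d/\eps^2)$, where $d$ is the smaller of $\sqrt m$ and the largest number of nonzeros in a row or column. The same bounds hold for every real $p\ge1$ (SPSD matrices) and every real $p\ge2$ (general matrices), with the term $m$ multiplied by $\eps^{-1/(2p)}$ and $\eps^{-1/p}$ respectively. The algorithms are randomized and are analyzed in exact arithmetic. They need no assumption on the condition number or the sparsity pattern, and they do not use fast matrix multiplication.
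\end{abstract}

\section{Introduction}

Large matrices are often summarized by a few functions of their singular values $\sigma_i(A)$. A basic example is the Schatten $p$-norm
$$
\|A\|_p=\Big(\sum_i\sigma_i(A)^p\Big)^{1/p}.
$$
When a singular value decomposition is too expensive, one usually writes $\|A\|_p^p$ as the trace of a matrix function and averages quadratic forms of this function over random vectors. Each vector has to be multiplied by $A$. If a few singular values dominate the norm, then $\eps^{-2}$ vectors are needed for relative error $\eps$, and variance reduction lowers this only to $\eps^{-1}$. Nearly linear time therefore yields an error that is inverse polylogarithmic. In this paper we show that the samples can be made polynomially cheaper than one product with $A$, at the price of a polylogarithmic factor in their variance.

\subsection{Our Results and Related Work}

The input is a list of the $m$ nonzero entries of a real matrix. Let $d$ be the smaller of $\sqrt m$ and the largest number of nonzeros in a row or column. Denote
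\begin{equation}\label{eq:tau}
\gamma=\min\{1,4/p\},\qquad \tau=m\,(d/m)^{\gamma}.
\end{equation}
In particular, $\tau=d$ for $p\le4$. We count operations on real numbers, with elementary functions and uniform random numbers at unit cost. The notation $\tO$ hides a factor $C\log^C(2m/\eps)$, where $C$ depends only on $p$.

\begin{theorem}\label{th:spsd}
Fix a real $p\ge1$. There is an algorithm that, given an SPSD matrix $A$ and $\eps,\delta\in(0,1)$, outputs $y$ such that $|y-\|A\|_p^p|\le\eps\|A\|_p^p$ with probability at least $1-\delta$. Its running time is
\begin{equation}\label{eq:main}
\tO\left(\Big(\chi\, m+\frac{\tau}{\eps^2}\Big)\log\frac2\delta\right),
\end{equation}
where $\chi=1$ if $p$ is an integer, and $\chi=\eps^{-1/(2p)}$ otherwise. If an upper bound $\kappa$ on the condition number of $A$ is given, one may also take $\chi=\sqrt\kappa$.
\end{theorem}

\begin{theorem}\label{th:general}
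Fix a real $p\ge2$. For an arbitrary real matrix the same guarantee holds in time $(\ref{eq:main})$, where $\chi=1$ if $p$ is an even integer, and $\chi=\eps^{-1/p}$ otherwise.
\end{theorem}

Put $p'=\max\{4,p\}$. Since $d\le\sqrt m$, we have $\tau\le m^{1-2/p'}$, and Young's inequality gives
$$
\tau/\eps^2\le m+\eps^{-p'}.
$$
So the cost of sampling is an additive term that does not depend on the matrix. When $\chi=1$, time $\tO(m)$ gives relative error $m^{-1/p'}$. If in addition $p\le 4$ and the matrix is $n\times n$ with $O(m/n)$ nonzeros in each row and column, it gives error $n^{-1/2}$. This is the error of a single random vector on a well-conditioned matrix, and we obtain it for every spectrum.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\hline\hline
Matrix & $p$ & Running time & Citation\\
\hline
SPSD & $\ge1$ & $n^{1/p}m/\eps^{2+1/p}$ & \cite{braverman}\\
SPSD, with $\kappa$ & $\ge1$ & $\kappa m/\eps^2$; \ $\sqrt\kappa\,m/\eps^2$ & \cite{braverman,han}; \cite{ubaru}\\
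general & $>2$ & $(mn^{1/(p+1)}+n^{1+2/(p+1)})/\eps^3$ & \cite{musco}\\
uniformly sparse rows & $>2$ & $m/\eps^3$ & \cite{musco}\\
general & $\in(1/2,2)$ & $n^2\,\mathrm{poly}(1/\eps)$ & \cite{ds}\\
SPSD; general & integer; even & $m/\eps+n/\eps^2$ & \cite{hutchpp}\\
\hline
SPSD; general & integer; even & $m+\tau/\eps^2$ & Theorems \ref{th:spsd}, \ref{th:general}\\
SPSD & $\ge1$ & $m/\eps^{1/(2p)}+\tau/\eps^2$ & Theorem \ref{th:spsd}\\
SPSD, with $\kappa$ & $\ge1$ & $\sqrt\kappa\,m+\tau/\eps^2$ & Theorem \ref{th:spsd}\\
general & $\ge2$ & $m/\eps^{1/p}+\tau/\eps^2$ & Theorem \ref{th:general}\\
\hline
\end{tabular}
\caption{Time for a $(1\pm\eps)$ approximation of $\|A\|_p^p$ for an $n\times n$ matrix and fixed $p$, without logarithmic factors. For $p\le4$ we have $\tau=d\le\sqrt m$.}
\label{tb:1}
\end{table}

Table \ref{tb:1} lists earlier bounds. Our starting point is the work of Braverman \cite{braverman}, who applies the Hutchinson estimator \cite{hutchinson} to a Taylor polynomial of $x^p$. For very sparse matrices and for small $\eps$, that algorithm improves on Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{musco}. This raises the question of how accuracy and sparsity must interact in the running time. Compared with \cite{braverman}, Theorem \ref{th:spsd} removes the factor $n^{1/p}$, takes square roots of $\eps^{-1/p}$ and $\kappa$, and detaches $\eps^{-2}$ from $m$.

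At constant accuracy, nearly linear time was obtained in \cite{musco} for uniformly sparse rows, and by Derezi\'nski and Sidford \cite{ds} for dense matrices. Their bounds are multiplied by powers of $1/\eps$. For integer exponents, the Hutch++ estimator of Meyer, Musco, Musco and Woodruff \cite{hutchpp} uses $O(1/\eps)$ products, and they show that this is nearly optimal for the trace of a black-box SPSD matrix. We go below this number by using the entries of $A$. Up to logarithms, our bound is never larger than theirs for $p\le4$. For $p>4$ it is below $m/\eps$ when $\eps>(d/m)^{4/p}$, and for smaller $\eps$ Hutch++ can be faster. On dense inputs, fast rectangular matrix multiplication can batch polynomially many products. To our knowledge, no earlier algorithm reaches a polynomially small error in nearly linear time on all sparse inputs, even for $\|A\|_4$. We do not prove that our exponents are optimal (see Remark \ref{rm:limits}), and we do not treat general matrices with $p<2$.

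Our approach has three steps.
\begin{enumerate}
\item We write $\|A\|_p^p$ as a short combination of smoothed counts of the singular values above a threshold. If at most $k$ singular values can exceed the threshold, we estimate the count by a Taylor expansion in which every factor is subsampled independently. The variance is $O(k)$, the same bound as without subsampling. This relies on a smoothing function that is a product of logarithmically many factors, so that the noise made by one factor is damped by the others.
\item For $p\le4$, such a sample depends on only $\tO(dk)$ entries of $A$. Finding these entries for one sample may take much longer than using them. We therefore make the samples only pairwise independent, and find the entries of all samples in one pass.
\item For $k>m/d$, the ordinary Hutchinson estimator already has a small variance. We apply it either to one remainder term or to a chain of principal submatrices.
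\end{enumerate}

Several ingredients come from earlier work. Sampling indices by squared row norms is due to Frieze, Kannan and Vempala \cite{fkv}, and sampling by diagonal entries is used by Leventhal and Lewis \cite{ll}. Independent randomness between consecutive factors gives unbiased estimates of matrix products in \cite{kv,bcklwy,bggs}. Randomly sparsified iterations are analyzed by Bakshi and Tang \cite{bt} and by Weare and Webber \cite{ww}, and trace estimation from principal submatrices is studied in \cite{bolt}. Pagh and Tsourakakis \cite{pt} extract many induced subgraphs in one pass by random coloring, which is a precursor of the second step. Multilevel trace estimation, with levels given by polynomial degrees, appears in Hallman and Troester \cite{ht}.

\subsection{Roadmap}
Section \ref{sec:notations} fixes the notation and the decomposition into scales. Section \ref{sec:hutch} analyzes the subsampled estimator. Section \ref{sec:int} proves the main theorems for the exponents with $\chi=1$, and Section \ref{sec:real} proves them for the other exponents. Section \ref{sec:tech} collects the auxiliary claims.

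\subsection{Notations}\label{sec:notations}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_W^2=x^\top Wx$. The matrix $\diag(Y)$ is the diagonal part of $Y$.

We replace a general input $B$ by the skew-symmetric matrix $A=\left(\begin{smallmatrix}0&B\\-B^\top&0\end{smallmatrix}\right)$. Then $\|A\|_p^p=2\|B\|_p^p$, and $m,d$ change by at most a factor $2$. So there are two cases:
$$
\begin{array}{llll}
A\text{ is SPSD},&p\ge1,&q=1,&M=A;\\
A^\top=-A,&p\ge2,&q=2,&M=A^\top A.
\end{array}
$$
Denote $s=p/q\ge1$ and $u=\lceil p\rceil$. In both cases $M$ is SPSD and $\|A\|_p^p=\tr M^s$. We delete zero rows and columns, so that $A$ is $n\times n$ with $n\le m$. We assume that
\begin{equation}\label{eq:norm}
\|A\|_p\le1
\end{equation}
and aim at additive error $\eps$. This assumption is removed at the end of Section \ref{sec:int}.

Let $r=\lceil C_0\log(2m/\eps)\rceil$, and denote
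$$
\phi_\lambda(x)=\Big(\frac{x}{x+\lambda}\Big)^r,\qquad \lambda_j=e^{-j/r}\quad(0\le j\le r^2).
$$
By Claim \ref{cl:quad}, we can choose $C_0=C_0(p)$ so that $r\ge1+u\lceil\log_4(2n)\rceil$ and
\begin{equation}\label{eq:quad}
\Big|x^s-w\sum_{j=0}^{r^2}\lambda_j^s\phi_{\lambda_j}(x)\Big|\le\frac{\eps}{20m},\qquad 0\le x\le1,
\end{equation}
for an explicit number $0<w=\tO(1)$. Denote
$$
\eps'=\frac{\eps}{20(1+w)(r^2+1)}.
$$
With a scale $\lambda\in(0,1]$ we associate $k=\lambda^{-s}\ge1$. The scale is \emph{large} if $k\le m/d$, and \emph{small} otherwise. Since $\phi_\lambda(x)^2\le(x/\lambda)^s$,
\begin{equation}\label{eq:frob}
\|\phi_\lambda(M)\|_F^2\le k.
\end{equation}

For an SPSD matrix $Y$ and $\sigma\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_iY_{ii}^\sigma\le\tr Y^\sigma.
\end{equation}
Let $g$ have independent symmetric entries with $\E g_i^2=1$. The variables $g_i^2-1$ and $g_ig_j$, $i<j$, are orthogonal. Hence, for every fixed matrix $K$,
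\begin{equation}\label{eq:hutch}
\E\,g^\top Kg=\tr K,\qquad \Var(g^\top Kg)\le2\|K\|_F^2+\sum_iK_{ii}^2\Var(g_i^2).
\end{equation}
The Hutchinson estimator $H_t(K)$ is the average of $t$ independent forms $g^\top Kg$ with Rademacher vectors $g$. Its variance is at most $2\|K\|_F^2/t$.

We use two published results.

\begin{lemma}\label{lm:trap} (Trefethen and Weideman \cite{tw}, Theorem 5.1)
Let $f$ be analytic in the strip $|\mathrm{Im}\,z|<a$ and tend to zero uniformly there as $|z|\to\infty$. Suppose that the integral of $|f|$ over each horizontal line in the strip is at most $c$. Then, for every $\eta>0$,
$$
\Big|\eta\sum_{j\in\mathbb Z}f(j\eta)-\int_{\mathbb R}f\Big|\le\frac{2c}{e^{2\pi a/\eta}-1}.
$$
\end{lemma}

\begin{lemma}\label{lm:acd} (Lee and Sidford \cite{ls}, Theorem 4 and Section 4.3)
Let $\Omega\in\mathbb R^{n\times n}$ be positive definite and given as $A'+\lambda I$ or as $A'^\top A'+\lambda I$, where $A'$ has at most $m$ nonzeros and $m\ge n$. Suppose that $\diag(\Omega)\preceq\beta\Omega$ for a known $\beta$. Given $b$ and $\zeta\in(0,1)$, one can find $x$ with
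$\E\|x-\Omega^{-1}b\|_\Omega^2\le\zeta^2\|\Omega^{-1}b\|_\Omega^2$ in expected time $O(m\sqrt\beta\log(2/\zeta))$.
\end{lemma}

Lemma \ref{lm:acd} is accelerated coordinate descent with uniform sampling. The convexity parameter in the norm given by $\diag(\Omega)$ is $1/\beta$, so $O(n\sqrt\beta\log(2/\zeta))$ iterations suffice. An iteration reads one random column of $A'$, at expected cost $O(m/n)$. For the second form of $\Omega$ one also maintains the images under $A'$ of the two stored vectors.

\section{Subsampled Hutchinson Estimator for $\phi_\lambda(M)$}\label{sec:hutch}

Throughout this section $\lambda$ is a large scale. Let $X=\lambda^{-1/q}A$, so that $\|X\|_p^p\le k$. Denote
$$
P=X(I+X)^{-1},\qquad \Pi=P^\top P,\qquad W=\Big(I+\frac{X+X^\top}2\Big)^{-1},\qquad G=X^\top WX.
$$
These matrices commute with each other and with $X$ and $X^\top$. To a singular value $x$ of $X$ correspond the following eigenvalues:
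$$
\begin{array}{c|ccc}
&W&\Pi&G\\ \hline
q=1&1/(1+x)&x^2/(1+x)^2&x^2/(1+x)\\
q=2&1&x^2/(1+x^2)&x^2
\end{array}
$$
We have $\|X\|\le k$, $\|P\|\le1$, $\|I-P\|\le1$ and $(2k)^{-1}I\preceq W\preceq I$. Moreover,
\begin{equation}\label{eq:basic}
\Pi\preceq G\preceq XX^\top,\qquad \tr\Pi^u\le k,\qquad \tr G\Pi^u\le k.
\end{equation}
Indeed, a singular value $x\le1$ contributes at most $x^{2u}\le x^p$ to each of the two traces, and a singular value $x>1$ contributes at most $x^q\le x^p$.

Let $L=qr$. For odd $l$ put $X_l=X$ and $P_l=P$. For even $l$ put $X_l=X^\top$ and $P_l=P^\top$. Then
$$
\phi_\lambda(M)=P_L\cdots P_1.
$$
The sampling weights are
$$
\nu_i=X_{ii}\quad\text{if }p<2,\qquad\qquad \nu_i=\|Xe_i\|^2\quad\text{if }p\ge2.
$$
They are positive, and $G_{ii}\le\nu_i\le k^2$. Replacing $X$ by $X^\top$ does not change $W$, $\Pi$, $G$ or $\nu$. Denote
$$
\theta=\frac1{4L},\qquad h=\frac{\theta}{2k^2},\qquad \pi_i=\frac{h\nu_i}{\theta}\le\frac12.
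$$
A \emph{sampling matrix} $D$ is a diagonal matrix with independent entries, where $D_{ii}=1/\pi_i$ with probability $\pi_i$ and $D_{ii}=0$ otherwise. Thus $\E D=I$, and $v_i=\Var D_{ii}$ satisfies
\begin{equation}\label{eq:v}
hv_i\Pi_{ii}\le hv_iG_{ii}\le hv_i\nu_i\le\theta.
\end{equation}
Let $T$ be the smallest integer for which $\rho=\sqrt{2k}\,e^{-hT/2}$ satisfies
\begin{equation}\label{eq:T}
L3^Lnk\rho\le\eps'/2.
\end{equation}
Since $k\le m$, we have $1\le hT=\tO(1)$.

For independent sampling matrices $D_0,\dots,D_{T-1}$ define
\begin{equation}\label{eq:iter}
Y_0=I,\qquad Y_{t+1}=\big((1-h)I-hXD_t\big)Y_t,\qquad \tilde P=hX\sum_{t<T}D_tY_t.
\end{equation}
If every $D_t$ were $I$, then $\tilde P$ would be a partial sum of the Taylor expansion $P=hX\sum_{t\ge0}(I-h(I+X))^t$. The next algorithm multiplies $L$ independent matrices of this kind. Its first factor uses the identity $P=(I-P)X$.

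\begin{algorithm}
\caption{\label{alg:sample}}
\begin{algorithmic}[1]
\State \textbf{Input:} Matrix $A$ satisfying $(\ref{eq:norm})$, large scale $\lambda$.
\State \textbf{Output:} One sample $\tilde Z$ for $\tr\phi_\lambda(M)$.
\State Let $\bar D$ be the average of $T$ independent sampling matrices.
\State Let $g_i=\pm\sqrt{\bar D_{ii}}$, with independent uniform signs, and let $b=Xg$.
\For{$l=1,\dots,L$}
  \State Draw new sampling matrices $D_0,\dots,D_{T-1}$ and set $y_0=b$.
  \For{$t=0,\dots,T-1$}
    \State $y_{t+1}=(1-h)y_t-hX_lD_ty_t$
  \EndFor
  \State $x=hX_l\sum_{t<T}D_ty_t$ \Comment This is $\tilde P_lb$.
  \State If $l=1$, replace $b$ by $b-x$. Otherwise replace $b$ by $x$.
\EndFor
\State Return $\tilde Z=g^\top b$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:var}
Let $\tilde Z$ be the output of Algorithm \ref{alg:sample}. There is a function $Z$ of the random choices of the algorithm such that
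$$
\E Z=\tr\phi_\lambda(M),\qquad \Var Z\le16k,\qquad \E|\tilde Z-Z|\le\eps'/2.
$$
\end{theorem}

\begin{proof}
We have $\tilde Z=g^\top\tilde Kg$ with $\tilde K=\tilde P_L\cdots\tilde P_2(I-\tilde P_1)X$. By Claims \ref{cl:energy} and \ref{cl:noise}, each $\tilde P_l$ equals $P_l+\Xi_l$ plus a truncation error. The error maps a fixed vector $b$ to a vector of mean square norm at most $\rho^2\|b\|^2$. The matrices $\Xi_l$ are independent, have mean zero, and satisfy
\begin{equation}\label{eq:three}
\E\,\Xi_l^\top\Xi_l\preceq\theta W,\qquad
\E\,\Xi_lXX^\top\Xi_l^\top\preceq\theta\Pi,\qquad
\E(\tr\Xi_lN)^2\le\theta\|W^{1/2}N\|_F^2
\end{equation}
for every fixed $N$. Define
$$
K=(P_L+\Xi_L)\cdots(P_2+\Xi_2)(P_1-\Xi_1X),\qquad Z=g^\top Kg.
$$
Then $\E Z=\tr\E K=\tr\phi_\lambda(M)$.

The last factor of $K$ equals $(I-P_1-\Xi_1)X$. Apart from $X$, each factor of $K$ or $\tilde K$ increases the root mean square norm of an independent vector at most threefold. Exchanging the factors one at a time gives $\E\|(\tilde K-K)b\|\le L3^L\rho k\|b\|$ for fixed $b$. Since $\E\|g\|^2=n$, the bound on $\E|\tilde Z-Z|$ follows from $(\ref{eq:T})$.

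We have $\Var(g_i^2)=v_i/T\le1/\nu_i$. So $(\ref{eq:hutch})$ yields
$$
\Var Z\le2\,\E\|K\|_F^2+\sum_i\frac{\E K_{ii}^2}{\nu_i}+\Var(\tr K).
$$
Expand $K=\sum_{S\subseteq\{1,\dots,L\}}K_S$, where $K_S$ takes the random summand from the factors in $S$ and $P_l$ from the others. If $S\ne S'$, some $\Xi_l$ occurs in exactly one of $K_S$ and $K_{S'}$. Hence their entries are orthogonal random variables, and
\begin{equation}\label{eq:split}
\Var Z\le\sum_S\big(2\Delta_1(S)+\Delta_2(S)\big)+\sum_{S\ne\emptyset}\Delta_3(S),
\end{equation}
where
$$
\Delta_1(S)=\E\|K_S\|_F^2,\qquad \Delta_2(S)=\sum_i\frac{\E(K_S)_{ii}^2}{\nu_i},\qquad \Delta_3(S)=\E(\tr K_S)^2.
$$

Let $N$ be a product of consecutive factors of $K_S$ that does not include factor $1$. Let $K'$ be the product of the factors $1,\dots,l$ for some $l\ge1$. Write $\#N$ and $\#K'$ for the numbers of random factors in these products. Then
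\begin{equation}\label{eq:chain}
\E N^\top N\preceq\theta^{\#N}I,\qquad
\E K'^\top K'\preceq\theta^{\#K'}G,\qquad
\E K'K'^\top\preceq\theta^{\#K'}\Pi.
\end{equation}
The first bound follows from $\|P_l\|\le1$ and $(\ref{eq:three})$. The second follows from the first, since $P_1^\top P_1\preceq G$ and $\E X^\top\Xi_1^\top\Xi_1X\preceq\theta G$. The third holds for $l=1$ by $(\ref{eq:three})$. It extends by induction, since $P_l\Pi P_l^\top=\Pi^2\preceq\Pi$, and since $\Pi\preceq XX^\top$ implies $\E\,\Xi_l\Pi\Xi_l^\top\preceq\theta\Pi$.

A \emph{gap} of $S$ is a run of $u$ consecutive integers in $\{2,\dots,L\}\setminus S$. Put $k_S=k$ if $S$ has a gap, and $k_S=n$ otherwise. We will show that each $\Delta_i(S)$ in $(\ref{eq:split})$ is at most $\theta^{|S|}k_S$. If $S$ has a gap, we write $K_S=NVK'$, where $V$ is the product of the factors in the gap. The matrices $N$ and $K'$ are independent, and $V^\top V=\Pi^u$.

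\subsection*{Bounding $\Delta_1$}
The third bound in $(\ref{eq:chain})$ always gives $\Delta_1(S)\le\theta^{|S|}\tr\Pi\le\theta^{|S|}n$. If $S$ has a gap, the first and third bounds give
$$
\Delta_1(S)\le\theta^{\#N}\,\E\|VK'\|_F^2\le\theta^{|S|}\tr\Pi^{u+1}\le\theta^{|S|}k.
$$

\subsection*{Bounding $\Delta_2$}
The second bound in $(\ref{eq:chain})$ always gives $\E(K_S)_{ii}^2\le\E\|K_Se_i\|^2\le\theta^{|S|}\nu_i$, and so $\Delta_2(S)\le\theta^{|S|}n$. If $S$ has a gap, we use $(K_S)_{ii}^2\le\|e_i^\top NV\|^2\|K'e_i\|^2$ and independence:
$$
\Delta_2(S)\le\theta^{\#K'}\,\E\|NV\|_F^2\le\theta^{|S|}\tr\Pi^u\le\theta^{|S|}k.
$$

\subsection*{Bounding $\Delta_3$}
Let $l=\max S$ and $U=P_L\cdots P_{l+1}$. If $l=1$, then $S$ has a gap and $\tr K_S=-\tr\Xi_1XU$. By $(\ref{eq:three})$ and $(\ref{eq:basic})$, we get $\Delta_3(S)\le\theta\tr G\Pi^{L-1}\le\theta k$.

If $l\ge2$, write $K_S=U\Xi_lK''$. Conditioning on $K''$ and using $(\ref{eq:three})$,
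$$
\Delta_3(S)\le\theta\,\E\|K''U\|_F^2.
$$
If $S$ has a gap after $l$, then $L-l\ge u$. By the second bound in $(\ref{eq:chain})$, the right side is then at most $\theta^{|S|}\tr G\Pi^{u}\le\theta^{|S|}k$. Otherwise every gap of $S$ lies inside $K''$. We use $\|U\|\le1$ and apply the argument for $\Delta_1$ to $K''$, which gives $\Delta_3(S)\le\theta^{|S|}k_S$.

\subsection*{The final bound}
We have $\sum_S\theta^{|S|}=(1+\theta)^L\le2$. A set with no gap has at least $\lfloor(L-1)/u\rfloor\ge\log_4n$ elements. The sum of $\theta^{|S|}$ over such sets is at most $\sum_{j\ge\log_4n}(L\theta)^j\le2/n$. Thus $\sum_S\theta^{|S|}k_S\le2k+2\le4k$, and $(\ref{eq:split})$ gives $\Var Z\le16k$.
\end{proof}

We turn to the running time. It is governed by
$$
\Gamma=\sum_{(i,j):\,A_{ij}\ne0}\nu_i\min\{1,\nu_j\}.
$$
By Claim \ref{cl:gamma}, we have $\Gamma\le2m$ and $\Gamma\le2\tau k$.

\begin{theorem}\label{th:large}
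For a large scale $\lambda$, one can compute $y$ with $\E|y-\lambda^s\tr\phi_\lambda(M)|\le\eps'$ in expected time $\tO(m+\tau/\eps^2)$.
\end{theorem}

\begin{proof}
One run of Algorithm \ref{alg:sample} uses $(L+1)T$ sampling matrices. Call a nonzero $i$-th entry in one of them a \emph{visit} to $i$, and let $c_i$ be the number of visits to $i$. The $c_i$ are independent binomial variables with means
$$
\mu_i=(L+1)T\pi_i=\tO(\nu_i).
$$
A nonzero entry $X_{ij}$ is \emph{retained} if $i\ne j$ and $c_i,c_j\ge1$, or if $i=j$ and $c_i\ge2$. Let $X'$ be $X$ with all other entries set to zero.

\subsection*{Evaluating one sample}
By $(\ref{eq:iter})$, the output $\tilde Z$ is a linear combination of terms
$$
g^\top XD^{(1)}XD^{(2)}\cdots D^{(j)}Xg,\qquad j\ge L-1\ge1,
$$
where $D^{(1)},\dots,D^{(j)}$ are separately drawn sampling matrices. (Recall that $X^\top=\pm X$.) An entry of any factor $X$ contributes only if its two indices are visited by the objects on its left and on its right, and these are two distinct visits. So $\tilde Z$ is unchanged if we multiply by $X'$ in place of $X$, with the same sampling matrices.

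Suppose that $X'$ is known, together with the visits to the indices that occur in it. We store only the coordinates at these indices, and we keep $(1-h)^{-t}y_t$ in place of $y_t$. This vector changes only at visits, so we sort the visits and skip all other steps. A visit to $i$ costs the number of retained entries in column $i$. The pattern of $X'$ is symmetric, so the time is
$$
\tO\Big(1+\sum_{(i,j)\text{ retained}}c_i\Big).
$$
For $i\ne j$ we have $\E[c_i\mathbf 1_{c_j\ge1}]\le\mu_i\min\{1,\mu_j\}$. Also $\E[c_i\mathbf 1_{c_i\ge2}]\le\min\{\mu_i,\E c_i(c_i-1)\}\le\mu_i\min\{1,\mu_i\}$. Hence the expected time is $\tO(1+\Gamma)$.

\subsection*{Generating all samples together}
Let $a\ge1$ be the smallest integer with $2^a\ge64/(k\eps'^2)$. We index the samples by $z\in\mathbb F_2^a$. For each $i$ choose an independent, uniformly random affine map $f_i:\mathbb F_2^a\to\mathbb F_2^a$. Let $\omega_i(z)\in[0,1)$ have $f_i(z)$ as its first $a$ binary digits, and let its remaining digits be uniform and independent of everything else. Define $c_i(z)$ as the largest integer $c$ with $\omega_i(z)<\Pr[c_i\ge c]$. Place the $c_i(z)$ visits to $i$ in a uniformly random subset of the $(L+1)T$ matrices, and choose the sign of $g_i$. These last choices are independent for different pairs $(i,z)$.

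Each sample has exactly the distribution of Algorithm \ref{alg:sample}. For $z\ne z'$, the values $f_i(z)$ and $f_i(z')$ are independent. Therefore the samples are pairwise independent.

We generate the maps $f_i$ at the start. All other random variables are generated when first needed and kept in a search tree. Denote $\beta_i=\Pr[c_i\ge1]\le\min\{1,\mu_i\}$, and let $a_i$ be the largest integer in $[0,a]$ with $\beta_i\le2^{-a_i}$. An off-diagonal entry $(i,j)$ can be retained in sample $z$ only if the first $a_i$ digits of $f_i(z)$ and the first $a_j$ digits of $f_j(z)$ vanish. This is an affine system in $z$. We solve it by Gaussian elimination in time $O(a^3)$, list its solutions, and test $\omega_i(z)<\beta_i$ and $\omega_j(z)<\beta_j$ for each of them. The expected number of solutions is
$$
2^{a-a_i-a_j}\le1+4\cdot2^a\beta_i\beta_j.
$$
Indeed, the left side is at most $1$ if $a_i=a$ or $a_j=a$, and otherwise $2^{-a_i}<2\beta_i$ and $2^{-a_j}<2\beta_j$. A diagonal entry is handled in the same way, with the single threshold $\Pr[c_i\ge2]\le\mu_i\min\{1,\mu_i\}$.

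Thus one pass over $A$ lists the retained entries of all samples in expected time $\tO(m+2^a\Gamma)$. For an index $i$ that occurs in a retained entry of sample $z$, we compute $c_i(z)$ from the recurrence for binomial probabilities and then draw its visits. This takes time $\tO(c_i(z))$, which is within the cost of evaluating the sample.

\subsection*{The final estimate}
Let $y$ be the average of $\tilde Z/k$ over the $2^a$ samples. By pairwise independence and Theorem \ref{th:var},
$$
\E|y-\lambda^s\tr\phi_\lambda(M)|\le\sqrt{\frac{16}{k2^a}}+\frac{\eps'}2\le\eps'.
$$
The expected time is $\tO(m+2^a(1+\Gamma))$. Here $2^a\le2+128/(k\eps'^2)$, $\Gamma\le2m$ and $(1+\Gamma)/k\le3\tau$. The theorem follows.
\end{proof}

The same iteration also evaluates a given quadratic form accurately.

\begin{lemma}\label{lm:form}
For a large scale $\lambda$ and $g\in\{-1,1\}^n$, one can compute $g^\top\phi_\lambda(M)g$ with expected absolute error at most $\eps'$ in expected time $\tO(m)$.
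\end{lemma}

\begin{proof}
For a given $b$, the vector $\sum_tD_tY_tb$ depends on $X$ only through the principal submatrix on the visited indices. We draw the visits, extract this submatrix in one pass, run the iteration on it as above, and multiply once by the full matrix $X$. This computes $\tilde Pb$ in expected time $\tO(m+\sum_i\nu_i+\Gamma)$, which is $\tO(m)$ by Claim \ref{cl:gamma}.

Take $x=b-\tilde Pb$ as an approximate solution of $(I+X)x=b$. In the notation of Claim \ref{cl:noise}, its residual is $(I+X)\Xi b-XY_Tb$. By Claims \ref{cl:energy} and \ref{cl:noise}, the root mean square $W$-norm of the residual is at most
$$
\big(\sqrt\theta+ke^{-hT/2}\big)\|b\|_W\le\tfrac12\|b\|_W,
$$
where we used $\theta\le1/8$ and $(\ref{eq:T})$. Repeat the step on the residual $O(\log(1/\zeta))$ times and add the results. Since $\|(I+X)^{-1}b'\|\le\|b'\|_W$ for every $b'$, we obtain $(I+X)^{-1}b$ with root mean square error at most $\zeta\|b\|$. The same holds for $Pb=b-(I+X)^{-1}b$, and likewise for $P^\top b$. Applying the contractions $P_1,\dots,P_L$ in turn gives $\phi_\lambda(M)g$ with root mean square error at most $((1+\zeta)^L-1)\sqrt n$. It remains to take $\zeta=\eps'/(2nL)$.
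\end{proof}

\section{Algorithm for estimates with integer $s$}\label{sec:int}

Here $M^s$ can be applied to a vector exactly. So we can treat all small scales at once, through the remainder
$$
f(x)=x^s-w\sum_{j:\,\lambda_j\text{ large}}\lambda_j^s\phi_{\lambda_j}(x).
$$

\begin{algorithm}
\caption{\label{alg:int}}
\begin{algorithmic}[1]
\State \textbf{Input:} Matrix $A$ satisfying $(\ref{eq:norm})$, integer $s=p/q$, $\eps\in(0,1)$.
\State \textbf{Output:} An estimate $y$ of $\|A\|_p^p$.
\State For each large $\lambda_j$ compute an estimate $y_j$ of $\lambda_j^s\tr\phi_{\lambda_j}(M)$. \Comment Use Theorem \ref{th:large}.
\State $t=\lceil2d/(m\eps'^2)\rceil$
\State Return $y=w\sum_{j:\,\lambda_j\text{ large}}y_j+H_t(f(M))$. \Comment Use Lemma \ref{lm:form} for the quadratic forms.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:int}
Let $s$ be an integer and $\|A\|_p\le1$. The output of Algorithm \ref{alg:int} satisfies $\E|y-\|A\|_p^p|\le\eps/5$, and its expected running time is $\tO(m+\tau/\eps^2)$.
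\end{theorem}

\begin{proof}
By the definition of $f$, the output would equal $\tr M^s$ if all traces were exact. The estimates $y_j$ contribute expected error at most $w(r^2+1)\eps'\le\eps/20$. The same bound holds for the errors in the quadratic forms.

By $(\ref{eq:quad})$, the function $f$ is within $\eps/(20m)$ of the sum over the small scales. For a small scale, $(\ref{eq:frob})$ gives $\|\lambda^s\phi_\lambda(M)\|_F\le k^{-1/2}\le\sqrt{d/m}$. Therefore
$$
\|f(M)\|_F\le\frac{\eps\sqrt n}{20m}+w(r^2+1)\sqrt{\frac dm}\le\frac{\eps}{20\eps'}\sqrt{\frac dm}.
$$
So $H_t(f(M))$ has standard deviation at most $\eps/20$, and the error bound follows.

Step 3 takes expected time $\tO(m+\tau/\eps^2)$. Each form $g^\top f(M)g$ needs $p$ products with $A$ and at most $r^2+1$ calls to Lemma \ref{lm:form}. So Step 5 takes expected time $\tO(tm)=\tO(m+d/\eps^2)$. Finally, $d\le\tau$.
\end{proof}

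\subsection*{Back to relative error}
We now remove assumption $(\ref{eq:norm})$. Let $\alpha\ge\|A\|_p$. Run the algorithm on $A/\alpha$ with accuracy $\eps/8$, stop it after $20$ times the bound on its expected time, and multiply the output by $\alpha^p$. By Markov's inequality, the result is within $\eps\alpha^p/8$ of $\|A\|_p^p$ with probability at least $3/4$. The median $y_\alpha$ of $O(\log(2/\delta'))$ runs has this accuracy with probability at least $1-\delta'$.

Start from $\alpha=m\max_{i,j}|A_{ij}|$, which lies between $\|A\|_p$ and $m\|A\|_p$. Suppose that all medians are accurate. If $y_\alpha<\alpha^p/4$, then $\|A\|_p^p<\alpha^p/2$, so we halve $\alpha^p$ and repeat. Otherwise $\|A\|_p^p\ge\alpha^p/8$, and we return $y_\alpha$, whose relative error is at most $\eps$. There are at most $1+p\log_2m$ rounds. We impose this limit and take $\delta'=\delta/(1+p\log_2m)$. This proves Theorem \ref{th:spsd} for integer $p$ and Theorem \ref{th:general} for even $p$.

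\section{Algorithm for estimates with real $s$}\label{sec:real}

Now each small scale has to be treated directly, and the matrix $M+\lambda I$ may be very ill conditioned. We delete the indices with large diagonal entries. There are few of them, and coordinate descent is fast on the rest.

For a fixed small scale $\lambda$ and $i\ge0$, let $M_i$ be obtained from $M$ by zeroing row and column $j$ whenever $M_{jj}>2^i\lambda$. Denote $\Phi_i=\phi_\lambda(M_i)$ and $\Phi_{-1}=0$. Let $i_*$ be the smallest integer with $2r2^{-i_*s}\le\eps'$. Let $\kappa\ge1$ be a known number with $\diag(M)\preceq\kappa M$, or put $\kappa=\infty$ if none is given. Any upper bound on the condition number of $M$ has this property.

\begin{algorithm}
\caption{\label{alg:real}}
\begin{algorithmic}[1]
\State \textbf{Input:} Matrix $A$ satisfying $(\ref{eq:norm})$, real $s=p/q\ge1$, $\kappa\in[1,\infty]$, $\eps\in(0,1)$.
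\State \textbf{Output:} An estimate $y$ of $\|A\|_p^p$.
\State For each large $\lambda_j$ compute an estimate $y_j$ of $\lambda_j^s\tr\phi_{\lambda_j}(M)$. \Comment Use Theorem \ref{th:large}.
\For{each small $\lambda=\lambda_j$, with $k=\lambda^{-s}$}
  \State $t_i=\lceil8r(i_*+1)2^{-i}/(k\eps'^2)\rceil$ for $0\le i\le i_*$
  \State $y_j=k^{-1}\sum_{i=0}^{i_*}H_{t_i}(\Phi_i-\Phi_{i-1})$, with independent terms. \Comment Use Lemma \ref{lm:acd}.
\EndFor
\State Return $y=w\sum_{j=0}^{r^2}y_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:real}
Let $s\ge1$ and $\|A\|_p\le1$. The output of Algorithm \ref{alg:real} satisfies $\E|y-\|A\|_p^p|\le\eps/5$, and its expected running time is
$$
\tO\Big(m\min\{\eps^{-1/(2s)},\sqrt\kappa\}+\tau/\eps^2\Big).
$$
\end{theorem}

\begin{proof}
Fix a small scale $\lambda=\lambda_j$. If $M'$ and $M''$ are SPSD, then
\begin{equation}\label{eq:rank}
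\rank\big(\phi_\lambda(M')-\phi_\lambda(M'')\big)\le r\rank(M'-M''),\qquad
\|\phi_\lambda(M')-\phi_\lambda(M'')\|\le1.
\end{equation}
The first bound follows from the resolvent identity and a telescoping sum for the difference of $r$-th powers. The second holds because both matrices lie between $0$ and $I$. By $(\ref{eq:jensen})$ and $(\ref{eq:norm})$, at most $2^{-is}k$ indices are deleted in $M_i$. So $M-M_i$ and $M_{i+1}-M_i$ have rank at most $2\cdot2^{-is}k$.

\subsection*{Estimate for the bias}
By $(\ref{eq:rank})$,
$$
k^{-1}|\tr\phi_\lambda(M)-\tr\Phi_{i_*}|\le2r2^{-i_*s}\le\eps'.
$$

\subsection*{Estimate for the variance}
For $i\ge1$, $(\ref{eq:rank})$ gives $\|\Phi_i-\Phi_{i-1}\|_F^2\le2r2^{-(i-1)s}k\le4r2^{-i}k$. The last bound also holds for $i=0$. Indeed, $\tr M_0^s\le\tr M^s$ by interlacing, so $(\ref{eq:frob})$ applies to $M_0$. With exact quadratic forms, $y_j$ therefore has mean $k^{-1}\tr\Phi_{i_*}$ and variance at most
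$$
\sum_{i=0}^{i_*}\frac{8r2^{-i}}{kt_i}\le\eps'^2.
$$

\subsection*{Estimate for the running time}
The matrix $\Omega=M_i+\lambda I$ has one of the forms in Lemma \ref{lm:acd}. It satisfies $\diag(\Omega)\preceq\beta\Omega$ with $\beta=\min\{1+2^i,\kappa\}$. Since $\Omega\succeq\lambda I$, the output $x$ of the lemma satisfies
$$
\E\|\lambda x-\lambda\Omega^{-1}b\|^2\le\zeta^2\lambda\, b^\top\Omega^{-1}b\le\zeta^2\|b\|^2.
$$
We have $\Phi_i=(I-\lambda\Omega^{-1})^r$. So $r$ calls with $\zeta=\eps'/(4nr(i_*+1))$ compute $g^\top\Phi_ig$ with expected error at most $n((1+\zeta)^r-1)\le\eps'/(2(i_*+1))$. Together these errors add at most $\eps'$ to the expected error of $y_j$.

Since $k>m/d$, we have $t_i=1+\tO(2^{-i}d/(m\eps^2))$. Also $2^{i_*}=\tO(\eps^{-1/s})$. The expected time for this scale is
$$
\sum_{i=0}^{i_*}t_i\cdot\tO\big(m\min\{2^{i/2},\sqrt\kappa\}\big)
=\tO\Big(m\min\{\eps^{-1/(2s)},\sqrt\kappa\}+d/\eps^2\Big).
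$$

\subsection*{The final estimate}
There are $r^2+1=\tO(1)$ scales, and the large ones are covered by Theorem \ref{th:large}. This gives the time bound. Every $y_j$ has expected error at most $3\eps'$. By $(\ref{eq:quad})$,
$$
\E|y-\tr M^s|\le3w(r^2+1)\eps'+\frac{n\eps}{20m}\le\frac\eps5.\qedhere
$$
\end{proof}

The condition on $\kappa$ does not change when $A$ is rescaled. So the passage to relative error in Section \ref{sec:int} applies to Algorithm \ref{alg:real} as well. Taking $s=p$ and $s=p/2$ completes the proofs of Theorems \ref{th:spsd} and \ref{th:general}.

\begin{remark}
If the SPSD matrix $A$ is diagonally dominant, for example a graph Laplacian, then so is each $M_i+\lambda I$. The nearly linear time solver of Spielman and Teng \cite{st} can then replace Lemma \ref{lm:acd}. For such matrices Theorem \ref{th:spsd} holds with $\chi=1$ for every real $p\ge1$.
\end{remark}

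\begin{remark}\label{rm:limits}
Two reductions indicate what further progress would require. They are not unconditional lower bounds.

(i) For the adjacency matrix $B$ of a graph, $\|B\|_4^4$ is an integer of size at most $m^2$. Together with the degrees, it determines the number of $4$-cycles. So removing the additive term altogether would count $4$-cycles exactly in nearly linear time. Related reductions from triangle detection are given in \cite{musco}.

(ii) Let $p$ be a non-integer. The finite difference
$$
\psi(x)=\sum_{l=0}^u(-1)^{u-l}\binom ul(x+l)^p
=p(p-1)\cdots(p-u+1)\int_{[0,1]^u}(x+z_1+\dots+z_u)^{p-u}\,dz
$$
is positive and decreases to zero. Let $0\preceq A\preceq I$ and $\eta\in(0,1)$. Estimates of $\tr(A+l\eta I)^p$ for $0\le l\le u$, with relative error $c\eta^p$, give $\tr\psi(A/\eta)$ up to $O(cn)$. Take $c$ small and $\eta=1/(C\kappa)$, where $C\ge 2$ and $\psi(C)\le\psi(0)/4$. This distinguishes $\rank A\le n/2$ from $A\succeq I/\kappa$. So time $m\eps^{-a}+\mathrm{poly}(1/\eps)$ with $a<1/(2p)$ would solve that problem in time $O((m+n)\kappa^{ap})+\mathrm{poly}(\kappa)$. For large matrices this would beat the factor $\sqrt\kappa$ of the Lanczos method.
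\end{remark}

\section{Technical Lemmas}\label{sec:tech}

The first three claims use the notation of Section \ref{sec:hutch}. They also hold with $X^\top$ in place of $X$. Denote
$$
E_t=D_t-I,\qquad F=I-h(I+X).
$$
Then $(\ref{eq:iter})$ reads $Y_{t+1}=FY_t-hXE_tY_t$, where $E_t$ has mean zero and is independent of $Y_0,\dots,Y_t$. We have $(I+X)^\top W+W(I+X)=2I$. The matrix $(I+X)^\top W(I+X)$ equals $I+X$ for $q=1$ and $I+X^\top X$ for $q=2$, so it lies between $I$ and $2k^2I$. Since $2k^2h=\theta\le1/2$,
\begin{equation}\label{eq:lyap}
F^\top WF=FWF^\top\preceq W-\tfrac32hI.
\end{equation}

\begin{claim}\label{cl:energy}
For every vector $b$,
$$
h\sum_{t<T}\E\|Y_tb\|^2\le\|b\|_W^2,\qquad
\E\|Y_Tb\|_W^2\le e^{-hT}\|b\|_W^2,\qquad
\E\|PY_Tb\|^2\le\rho^2\|b\|^2.
$$
\end{claim}

\begin{proof}
For a fixed vector $y$, $(\ref{eq:v})$ gives
\begin{equation}\label{eq:step}
\E\|hXE_ty\|_W^2=h^2\sum_iv_iG_{ii}y_i^2\le h\theta\|y\|^2.
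\end{equation}
Put $y_t=Y_tb$. From $(\ref{eq:lyap})$ and $(\ref{eq:step})$,
$$
\E\|y_{t+1}\|_W^2\le\E\|y_t\|_W^2-h\,\E\|y_t\|^2.
$$
Summing over $t$ gives the first bound. The second follows because $\|y_t\|\ge\|y_t\|_W$. The third follows from the second, since $\|P\|\le1$ and $(2k)^{-1}I\preceq W\preceq I$.
\end{proof}

\begin{claim}\label{cl:noise}
We have $\tilde P=P+\Xi-PY_T$, where $\Xi=hP\sum_{t<T}E_tY_t$ has mean zero. For every vector $b$ and every matrix $N$:
\begin{enumerate}
\item[(a)] $\E\|\Xi b\|^2\le\E\|(I+X)\Xi b\|_W^2\le\theta\|b\|_W^2$;
\item[(b)] $\E(\tr\Xi N)^2\le\theta\|W^{1/2}N\|_F^2$;
\item[(c)] $\E\,\Xi XX^\top\Xi^\top\preceq\theta\Pi$.
\end{enumerate}
\end{claim}

\begin{proof}
Sum the identity $Y_t-Y_{t+1}=h(I+X)Y_t+hXE_tY_t$ over $t<T$ and multiply by $P$:
$$
P-PY_T=hX\sum_tY_t+hPX\sum_tE_tY_t.
$$
Subtract this from $\tilde P=hX\sum_tY_t+hX\sum_tE_tY_t$ and use $X-PX=P$. This gives the formula for $\tilde P$. The terms $E_tY_t$ are martingale differences. So $\E\,\Xi=0$, and different $t$ give no cross terms below.

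(a) The first inequality holds because $(I+X)^\top W(I+X)\succeq I$. For the second, write $(I+X)\Xi b=\sum_thXE_tY_tb$ and apply $(\ref{eq:step})$ and Claim \ref{cl:energy}.

(b) We have $\tr\Xi N=h\sum_t\sum_i(E_t)_{ii}\,e_i^\top Y_tNPe_i$. By the Cauchy--Schwarz inequality and $(\ref{eq:v})$,
$$
\E(\tr\Xi N)^2\le h^2\sum_t\sum_iv_i\Pi_{ii}\,\E\|e_i^\top Y_tN\|^2\le\theta h\sum_t\E\|Y_tN\|_F^2.
$$
Now apply Claim \ref{cl:energy} to each column of $N$.

(c) Denote $C_t=\E\,Y_tXX^\top Y_t^\top$. Let $\Sigma_t$ be the diagonal matrix with entries $h^2v_i(C_t)_{ii}$, and let $\beta=\|\sum_{t<T}\Sigma_t\|$. Then
$$
\E\,\Xi XX^\top\Xi^\top=P\Big(\sum_{t<T}\Sigma_t\Big)P^\top\preceq\beta\Pi,
$$
so it suffices to show $\beta\le\theta$. We have $C_0=XX^\top$ and $C_{t+1}=FC_tF^\top+X\Sigma_tX^\top$. Conjugating $(\ref{eq:lyap})$ by $F^j$ and summing gives $\sum_{j\ge0}F^j(F^\top)^j\preceq\frac2{3h}W$. Unroll the recurrence for $C_t$ and use that $F$ commutes with $X$:
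$$
\sum_{t<T}C_t\preceq\sum_{j\ge0}F^jX\Big(I+\sum_{t<T}\Sigma_t\Big)X^\top(F^\top)^j
\preceq\frac{2(1+\beta)}{3h}\,XWX^\top=\frac{2(1+\beta)}{3h}\,G.
$$
Take the $i$-th diagonal entry and multiply by $h^2v_i$. By $(\ref{eq:v})$ we get $\beta\le\frac23(1+\beta)\theta$. Since $\theta\le1/2$, this implies $\beta\le\theta$.
\end{proof}

\begin{claim}\label{cl:gamma}
For a large scale, $\sum_i\nu_i\le2m$ and
$$
\Gamma\le2m(dk/m)^\gamma\le2\min\{m,\tau k\}.
$$
\end{claim}

\begin{proof}
Let $\sigma=p$ if $p<2$, and $\sigma=p/2$ otherwise. Then $\sigma\ge1$ and $\gamma=\min\{1,2/\sigma\}$. Applying $(\ref{eq:jensen})$ to $X$ or to $X^\top X$ gives $\sum_i\nu_i^\sigma\le k$. In particular, $\sum_i\nu_i\le n+k\le2m$. Let $\mathcal E$ be the set of positions of the nonzero entries. It is symmetric and has $m$ elements. Recall that $dk/m\le1$.

Suppose first that $d=\sqrt m$. By H\"older's inequality,
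$$
\Gamma\le\sum_{\mathcal E}\nu_i\nu_j\le m^{1-1/\sigma}\Big(\sum_{i,j}\nu_i^\sigma\nu_j^\sigma\Big)^{1/\sigma}
\le m\,(dk/m)^{2/\sigma}\le m\,(dk/m)^\gamma.
$$

Otherwise every row has at most $d$ nonzeros. The rows with $\nu_i>1$ contribute at most $d\sum_i\nu_i^\sigma\le dk\le m(dk/m)^\gamma$ to $\Gamma$. Put $\bar\nu_i=\min\{1,\nu_i\}$. The remaining rows contribute at most
$$
\sum_{\mathcal E}\bar\nu_i\bar\nu_j\le\sum_{\mathcal E}\bar\nu_i^2
\le m^{1-\gamma}\Big(\sum_{\mathcal E}\bar\nu_i^{2/\gamma}\Big)^\gamma\le m^{1-\gamma}(dk)^\gamma.
$$
Here we used the symmetry of $\mathcal E$, H\"older's inequality, and $2/\gamma\ge\sigma$.

Finally, $m(dk/m)^\gamma$ is at most $m$, and it equals $\tau k^\gamma\le\tau k$.
\end{proof}

\begin{claim}\label{cl:quad}
Let $s\ge1$, let $r\ge s+1$ be an integer, and let $\mathcal B=\int_0^\infty z^{s-1}(1+z)^{-r}dz$ be the value of the Beta function at $(s,r-s)$. Then $w=1/(r\mathcal B)$ is at most $esr^{s-1}$, and for $0\le x\le1$,
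$$
\Big|x^s-w\sum_{j=0}^{r^2}\lambda_j^s\phi_{\lambda_j}(x)\Big|\le esr^s\,2^{s+2-r}.
$$
\end{claim}

\begin{proof}
We have $\mathcal B\ge e^{-1}\int_0^{1/r}z^{s-1}dz=1/(esr^s)$, which gives the bound on $w$. The case $x=0$ is trivial, so let $x>0$. The function $f(z)=e^{sz}(1+e^z/x)^{-r}$ satisfies
$$
\int_{\mathbb R}f=\mathcal Bx^s,\qquad f(-j/r)=\lambda_j^s\phi_{\lambda_j}(x).
$$
In the strip $|\mathrm{Im}\,z|<\pi/2$ we have $\mathrm{Re}\,e^z>0$, and hence $|1+e^z/x|\ge\max\{1,|e^z|\}$. So Lemma \ref{lm:trap} applies with $c=1/s+1/(r-s)\le2$ and $\eta=1/r$. It gives
$$
\Big|\frac1r\sum_{j\in\mathbb Z}f(j/r)-\mathcal Bx^s\Big|\le\frac4{e^{\pi^2r}-1}\le2^{-r}.
$$
For real $z$ we have $f(z)\le e^{sz}$, so the terms with $j<-r^2$ contribute at most $e^{-rs}/s\le2^{-r}$. For $z>0$ we have $f(z)\le e^{-z}2^{s+1-r}$, so the terms with $j>0$ contribute at most $2^{s+1-r}$. The three errors sum to at most $2^{s+2-r}$. Dividing by $\mathcal B$ proves the claim.
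\end{proof}

\end{document}
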